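\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\eff}{eff}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}

\title{The minimax 20-60-20 Rule for log-concave populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we prove that the 20-60-20 ratio solves an optimisation problem in which the distribution of the population is unknown. The population is cut into three groups at fixed quantiles of a linear benchmark, and the efficiency of the cut is the share of the benchmark variance explained by the groups. We show that exactly one ratio maximises the worst-case efficiency over all log-concave populations, in any dimension. It is $q/(1-2q)/q$ with $q\approx0.199558$. It guarantees an efficiency of about $71.17\%$, and only exponential benchmarks attain this value. We also find the minimax ratio for every sufficiently large number $k$ of groups. Its worst-case loss is asymptotic to $C/k^2$, with an explicit constant $C\approx4.87$.

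\smallskip
{\noindent\small
{\bf Keywords:} 20-60-20 Rule, optimal grouping, minimax efficiency, log-concave distribution, conditional variance, quantization.\\[.4em]
{\bf MSC2020:} 62C20, 60E15, 62H30, 62E10.}
\end{abstract}

\section*{Introduction}

The 20-60-20 rule advises us to rank a population by some benchmark and to treat separately its bottom fifth, its top fifth and the remainder. Its users make two claims. The first is that this ratio is more efficient than others. The second is that one need not know much about the population in order to use it.

Jaworski and Pitera \cite{JP16} asked what distinguishes 20/60/20 from, say, 10/80/10 or 30/40/30. They proved that for a multivariate normal population the three conditional covariance matrices coincide when each outer group has mass $0.19809$. This balance was studied for elliptical laws in \cite{JP17} and became the basis of normality tests \cite{JeP21,WJJPW}. Recently Bieniek, Jelito and Pitera \cite{BJP26} showed that, for Gaussian vectors of dimension at least two and two wide classes of dispersion measures, no other three-group ratio can be balanced.

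These results do not settle either claim. Balance is not a statement about efficiency, and the balancing ratio changes with the distribution \cite{JP17}. The classical theory of grouping even seems to speak against the rule. It measures efficiency by the share of variance explained by the groups, and for the normal law the best ratio is then 27/46/27 (Kelley \cite{Kel39}, Cox \cite{Cox57}). For the uniform law it is 33/33/33, and other laws give other answers; see \cite{GJ57,GP09}.

Our aim is to take the second claim seriously. We fix the ratio first and let the population be any log-concave random vector. This class contains normal, uniform, logistic and exponential laws, allows for skewness, and is preserved by the passage to any linear benchmark. We show that the ratio with the best guaranteed efficiency is unique and equals, to two decimal places,
\[
19.96\,/\,60.09\,/\,19.96 .
\]
The main step is a sharp inequality: these three groups explain at least $0.7116\ldots$ of the variance of every log-concave variable, with equality only for exponential laws. We then solve the same problem for $k$ groups, for all $k$ above a threshold which we do not compute. For the remaining values of $k$ we prove only an upper bound on the guarantee.

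Worst-case bounds for grouping have appeared in economics. McAfee \cite{McA02} showed that, under monotone hazard rate conditions, two classes retain half of the gain from assortative matching, and Shao \cite{Sha16} bounded the loss with $k$ classes by a multiple of $k^{-2}$. The formulation closest to ours is that of Agrawal, Feng and Tang \cite{AFT26}, who find minimax quantile partitions for a revenue criterion and unrestricted priors. We know of no earlier solution of the minimax problem for explained variance.

The paper has five sections. Section~\ref{S:prel} fixes the notation, and Section~\ref{S:eff} defines the guaranteed efficiency and relates it to conditional covariance matrices. Section~\ref{S:three} contains our main result, Theorem~\ref{th:1}. Many groups are treated in Section~\ref{S:many}, and Section~\ref{S:beyond} comments on the role of log-concavity.

\section{Preliminaries}\label{S:prel}

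Let $X$ be a random vector in $\bR^d$ with a log-concave density and covariance matrix $\Sigma$. A {\it benchmark} is a variable $Y=\theta^TX$ with $\theta\neq0$. By Pr\'ekopa's theorem \cite{Pre73}, $Y$ has a log-concave density $f$. We call $Y$ {\it exponential} if it is an increasing or decreasing affine function of a standard exponential variable.

As in \cite{Eub82}, we work in the quantile domain. Let $Q$ be the quantile function of $Y$ and let $w=Q'=1/f(Q)$. The positive function $1/w$ is concave, since its derivative is $(\ln f)'(Q)$. Hence $w$ is convex, and
\begin{equation}\label{eq:W}
\alpha(u):=u\,w(u)\ \text{ is nondecreasing},\qquad \beta(u):=(1-u)\,w(u)\ \text{ is nonincreasing}.
\end{equation}
We denote by $\cW$ the set of all positive functions on $(0,1)$ satisfying \eqref{eq:W}. Exponential benchmarks correspond to the multiples of
\[
w_-(u)=\frac1u\qquad\text{and}\qquad w_+(u)=\frac1{1-u}.
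\]
If $w\in\cW$ and $w(1/2)=2$, then $w$ lies between $\min(w_-,w_+)$ and $\max(w_-,w_+)$. {\it Reflection} means replacing $Y$ by $-Y$, that is, $w(u)$ by $w(1-u)$.

For $0\le a<b\le1$ we define a bilinear form with a nonnegative kernel,
\[
G_{a,b}(v,w):=\int_a^b\!\!\int_a^b\frac{(\min(s,u)-a)(b-\max(s,u))}{b-a}\,v(s)w(u)\,ds\,du ,
\]
and we put $G:=G_{0,1}$. If $\mu$ is the mean of $Q$ over $(a,b)$, then $G_{a,b}(w,w)=\int_a^b(Q-\mu)^2du$. In particular $G(w,w)=\Var Y$, $G(w_\pm,w_\pm)=1$, and
\begin{equation}\label{eq:der}
\partial_aG_{a,b}(w,w)=-(\mu-Q(a))^2,\qquad \partial_bG_{a,b}(w,w)=(Q(b)-\mu)^2 .
\end{equation}
The distances from $Q(t)$ to the means of the two tails are
\begin{equation}\label{eq:nm}
n(t):=E[Q(t)-Y\mid Y<Q(t)]=\frac1t\int_0^t\alpha,\qquad
m(t):=E[Y-Q(t)\mid Y>Q(t)]=\frac1{1-t}\int_t^1\beta .
\end{equation}
We also write $V(t):=\Var[Y\mid Y<Q(t)]$. For $w=w_+$ the functions $n$ and $V$ become
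\[
n_+(t)=-\frac{\ln(1-t)}{t}-1,\qquad V_+(t)=1-\frac{(1-t)\ln^2(1-t)}{t^2}.
\]
Finally, $\cL(x)=\coth x-1/x$ is the mean of the density proportional to $e^{xs}$ on $[-1,1]$. Decimal coefficients in inequalities are always rounded in the safe direction.

\section{The guaranteed efficiency}\label{S:eff}

A {\it partition} into $k$ groups is a sequence $\pi$ of levels $0=t_0<t_1<\dots<t_k=1$. The $j$-th group is the event $\{Q(t_{j-1})<Y\le Q(t_j)\}$, of mass $\Delta_j=t_j-t_{j-1}$. We put
\[
W_\pi:=\sum_{j=1}^kG_{t_{j-1},t_j},
\]
so that $W_\pi(w,w)$ is the variance of $Y$ which remains within the groups.

\begin{definition}\label{def:1}
The {\it efficiency} of $\pi$ for $Y$ and the {\it guaranteed efficiency} of $\pi$ are
\[
\eff(\pi,Y):=1-\frac{W_\pi(w,w)}{G(w,w)},\qquad \cE(\pi):=\inf_{Y\ \text{log-concave}}\eff(\pi,Y).
\]
A partition is {\it minimax} if it maximises $\cE$ among all partitions with the same number of groups.
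\end{definition}

The efficiency is the criterion of Cox \cite{Cox57}. Suppose that a manager would like to adjust some decision to each person's benchmark, under quadratic loss, but must take a single decision for each group. Then $\eff(\pi,Y)$ is the share of the benefit of individual treatment which the grouping retains.

The same quantity governs the covariance structure of the whole population. Let $\Sigma_j$ be the conditional covariance matrix of $X$ in the $j$-th group and let $\Sigma_\pi=\sum_j\Delta_j\Sigma_j$.

\begin{proposition}\label{pr:1}
For every $d\ge1$ and every $\pi$, the supremum of $\det\Sigma_\pi/\det\Sigma$ over all log-concave $X$ in $\bR^d$ and all benchmarks equals $1-\cE(\pi)$.
\end{proposition}

\begin{proof}
The matrix $\Sigma-\Sigma_\pi$ is the covariance matrix of the group means, so the eigenvalues of $\Sigma^{-1}\Sigma_\pi$ lie in $[0,1]$. The smallest is at most $\theta^T\Sigma_\pi\theta/\theta^T\Sigma\theta=1-\eff(\pi,Y)$, and hence so is their product. Equality holds if $Y=X_1$ is independent of the other coordinates, and $X_1$ may have any log-concave law.
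\end{proof}

\section{The minimax 20/60/20 principle}\label{S:three}

We can now state our main result. The competing partitions are not assumed to be symmetric.

\begin{theorem}\label{th:1}
There is exactly one minimax partition into three groups. Its masses are $q$, $1-2q$, $q$, where $q\approx0.199558$ is the only root in $(0,1/2)$ of the equation
\begin{equation}\label{eq:q}
(1-qT)^2+\big((1-q)T-1\big)^2=1+\Big(1+\frac{\ln(1-q)}{q}\Big)^2,\qquad T=\frac1{1-2q}\ln\frac{1-q}{q}.
\end{equation}
Its guaranteed efficiency is approximately $0.71166$. A log-concave benchmark attains this value if and only if it is exponential.
\end{theorem}

The proof rests on three lemmas. Lemma~\ref{lm:1} solves the problem when only the two exponential laws are allowed. Lemmas~\ref{lm:2} and \ref{lm:3} bound the variances of the outer and middle groups in terms of their means. We use them to show that no log-concave law is worse than the exponential ones.

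\begin{lemma}\label{lm:1}
For every $k\ge2$ the function $\pi\mapsto W_\pi(w_-,w_-)+W_\pi(w_+,w_+)$ has a unique minimiser $\pi_k$ among partitions into $k$ groups. This minimiser is symmetric, so both terms have a common value $\ell_k$ there. We have $\cE(\pi_k)\le1-\ell_k$, and $\cE(\pi)<1-\ell_k$ for every other partition into $k$ groups. The partition $\pi_3$ is the one described in Theorem~\ref{th:1}.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:1}]
Let $h(x)=G_{x,1}(w_-,w_-)$. By scaling, $W_\pi(w_-,w_-)=\sum_jt_j\,h(t_{j-1}/t_j)$. By \eqref{eq:der}, $h'(x)=-n_+(1-x)^2$, which is strictly increasing. Thus $h$ is strictly convex. Each term of the sum is then convex in $\pi$, and it is affine along a segment only if $t_{j-1}/t_j$ is constant there. As $t_k=1$, the sum is strictly convex. By reflection, so is $W_\pi(w_+,w_+)$.

The minimum exists if ties between levels are allowed. A minimiser has no ties, because splitting a group strictly lowers both terms. It is therefore unique, and so symmetric. The bounds on $\cE$ follow from
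\[
1-\cE(\pi)\ge\tfrac12\big(W_\pi(w_-,w_-)+W_\pi(w_+,w_+)\big).
\]
For the levels $(q,1-q)$, formula \eqref{eq:der} shows that the derivative of the strictly convex function $q\mapsto W_\pi(w_+,w_+)$ is the right side of \eqref{eq:q} minus the left side. It changes sign between $0.19955$ and $0.19956$.
\end{proof}

\begin{lemma}\label{lm:2}
For $w\in\cW$ and at every $t\in(0,1)$,
\[
n_+\beta\le n\le\alpha,\qquad V\le n^2,\qquad V\le V_+\beta^2+2\,(n^2-n_+^2\beta^2).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:2}]
Put $\bar w=\beta(t)w_+$. On $(0,t)$ we have $\bar w\le w\le\alpha(t)w_-$, which gives the first claim. The second is a well-known property of monotone hazard rates: \eqref{eq:der} gives $tV(t)=\int_0^tn^2$, and $n$ is nondecreasing by \eqref{eq:nm}.

For the third claim let $N(u)=un(u)=\int_0^usw(s)\,ds$, so that
\[
tV(t)=2\int_0^tN(u)w(u)(1-u/t)\,du .
\]
Define $\bar N$, $\bar n$, $\bar V$ in the same way from $\bar w$. On $(0,t)$ we have $N(u)\le un(t)$, and $N-\bar N$ is nondecreasing. As $\bar w$ increases, $\int_0^t\bar w(u)(1-u/t)\,du\le\int_0^t\bar w(u)(u/t)\,du=\bar n(t)$. Therefore, with $n,\bar n,V,\bar V$ evaluated at $t$,
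\[
t(V-\bar V)=2\int_0^t\big[N(w-\bar w)+(N-\bar N)\bar w\big](1-u/t)\,du\le2tn(n-\bar n)+2t(n-\bar n)\bar n .\qedhere
\]
\end{proof}

\begin{lemma}\label{lm:3}
There is a positive decreasing function $\gamma$ on $[0,1)$ with the following property. If $Z$ has a log-concave density on $[x_1,x_2]$, $A=EZ-x_1$ and $A'=x_2-EZ$, then
\[
\Var Z\le\frac{AA'}{3}-\gamma\Big(\frac{|A'-A|}{A'+A}\Big)(A'-A)^2,
\]
with equality when the logarithm of the density is affine.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:3}]
We may assume that $[x_1,x_2]=[-1,1]$ and $L:=EZ\ge0$. Let $f$ be the density of $Z$, and let $g$ be the density proportional to $e^{xs}$, where $\cL(x)=L$. We use the crossing argument of \cite{KN63}. Since $\ln f-\ln g$ is concave, $\{f>g\}$ is an interval, with ends $s_1,s_2$ say. Then $(s-s_1)(s-s_2)(f-g)\le0$. The two densities have the same mean, so integration shows that $\Var Z$ is at most the variance of $g$.

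For $L=0$ this variance is $1/3$. Otherwise it is $1-L^2-2L/x=\frac13(1-L^2)-4L^2\gamma$, where
\[
6\gamma=1-\frac{(x^2+3)\sinh^2x-3x\sinh x\cosh x}{(x\cosh x-\sinh x)^2}
=1-\frac{\sum_{i\ge3}(2i-3)c_ix^{2i}}{\sum_{i\ge3}(2i-1)c_ix^{2i}},\qquad c_i=\frac{(i-2)4^{i-1}}{(2i)!}.
\]
Hence $1/(3\gamma)$ is the mean of $2i-1$ under weights proportional to $c_ix^{2i}$. This mean increases with $x$, and so with $L$. We set $\gamma(0)=1/15$ by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
By Lemma~\ref{lm:1} it suffices to prove that $\eff(\pi_3,Y)\ge1-\ell_3$, with equality only for exponential $Y$.

\smallskip\noindent{\it Step 1: notation.}
Put $p=1-q$, $\Delta=1-2q$, $n=n(q)$ and $m=m(p)$. The distances from the mean of the middle group to its ends are
\[
A=\frac1\Delta\int_q^p(p-u)w(u)\,du,\qquad A'=\frac1\Delta\int_q^p(u-q)w(u)\,du .
\]
After a reflection we may assume that $A\le A'$. Let $V_1,V_2,V_3$ be the variances in the three groups. The variance between the groups is $B(m)$, where
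\[
B(s):=qp\big[(n+A)^2+(A'+s)^2\big]+2q^2(n+A)(A'+s).
\]
With $\omega=(1-\ell_3)/\ell_3$, we must show that $B(m)\ge\omega(qV_1+\Delta V_2+qV_3)$. By Lemma~\ref{lm:2} and reflection, $V_3\le m^2$. So it is enough to prove that $\Psi(m)\ge0$, with equality only for exponential $Y$, where
\[
\Psi(s):=B(s)-\omega\,(qV_1+\Delta V_2+qs^2).
\]
A star will mark the values for $w=w_+$. We have $m_*=V_3^*=1$ and
\begin{gather*}
n_*=n_+(q)\approx0.11542,\qquad A_*=1-qT\approx0.53868,\qquad A'_*=pT-1\approx0.85038,\\
V_1^*=V_+(q)\approx0.00412,\qquad V_2^*=1-pqT^2\approx0.14639 .
\end{gather*}
This gives $\ell_3\approx0.28834$, $\omega q\approx0.4925$ and $\omega\Delta/3\approx0.4943$. As $qp<\omega q$, the function $\Psi$ is concave.

\smallskip\noindent{\it Step 2: linear constraints.}
On $[q,p]$ we have $\beta(p)w_+\le w\le\beta(q)w_+$, so $A_*'\beta(p)\le A'\le A'_*\beta(q)$. Together with Lemma~\ref{lm:2} and reflection this gives
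\begin{equation}\label{eq:lin1}
m\le\beta(p)\le1.18A',\qquad n\le1.18A,\qquad n\ge n_*\beta(q)\ge0.13A'.
\end{equation}
Every continuous convex function $g$ on $[0,1]$ satisfies $g(1)\ge\int_0^1(6x-2)g(x)\,dx$. Indeed, equality holds for affine $g$, and for $g=(s-x)_+$ the integral is $s^3-s^2\le0$. Applied to $w$ on $[q,p]$, this gives $w(p)\ge(4A'-2A)/\Delta\ge2A'/\Delta$. By the reflected Lemma~\ref{lm:2},
\begin{equation}\label{eq:lin2}
m\ge n_*\,p\,w(p)\ge0.3A'.
\end{equation}
Finally, the function $[A_*'(p-u)-A_*(u-q)]w_+(u)$ has integral zero over $[q,p]$ and changes sign once, from plus to minus. Its product with the nonincreasing function $\beta$ thus has a nonnegative integral, and
\begin{equation}\label{eq:lin3}
1\le A'/A\le A'_*/A_* .
\end{equation}

\smallskip\noindent{\it Step 3: benchmarks far from exponential.}
We claim that
\begin{equation}\label{eq:far}
\Psi(s)>0\qquad\text{whenever}\quad0.3A'\le s\le1.18A'\quad\text{and}\quad s\le4n .
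\end{equation}
In this step we scale $Y$ so that $A'=1$, and then $0<A\le1$. Since $V_1\le n^2$ and $V_2\le A/3$,
\[
\Psi(s)\ge P(n,s):=0.159\big[(n+A)^2+(1+s)^2\big]+0.079(n+A)(1+s)-0.495(n^2+s^2+A).
\]
The polynomial $P$ is jointly concave in $(n,s)$, and $s/4\le n\le1.18A$. It is therefore enough to consider the lines $n=s/4$ and $n=1.18A$, and on each of them the points $s=0.3$ and $s=1.18$. We get
\begin{align*}
P(0.075,\,0.3)&\ge0.159A^2-0.369A+0.229, & P(0.295,\,1.18)&\ge0.159A^2-0.229A+0.087,\\
P(1.18A,\,0.3)&\ge0.066A^2-0.272A+0.224, & P(1.18A,\,1.18)&\ge0.066A^2-0.120A+0.066 .
\end{align*}
The two polynomials on the left decrease on $[0,1]$ and are positive at $1$. The two on the right have negative discriminants. This proves \eqref{eq:far}. By \eqref{eq:lin1} and \eqref{eq:lin2}, we conclude that $\Psi(m)>0$ if $m\le4n$.

\smallskip\noindent{\it Step 4: benchmarks close to exponential.}
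Let $m>4n$. Now we scale $Y$ so that $\beta(p)=1$, and then $4n<m\le1$. By \eqref{eq:lin1} and \eqref{eq:far}, $\Psi(4n)>0$. In view of concavity, it remains to study $\Psi(1)$. Write
\[
n=n_*+\nu,\qquad A=A_*+x,\qquad A'=A_*'+y,\qquad\beta(q)=1+z .
\]
As $w\ge w_+$ on $(0,p)$, the numbers $\nu,x,y,z$ are nonnegative. Also $\nu\le0.135$, because $n<1/4$. By \eqref{eq:lin1}, $z\le\nu/n_*$, and so $x\le A_*z\le0.64$. Moreover, since $0\le\beta-1\le z$ on $[q,p]$,
\begin{equation}\label{eq:xyz}
x-2y=\int_q^p\Big(1-\frac{3(u-q)}{\Delta}\Big)\frac{\beta(u)-1}{1-u}\,du\le\frac{z\Delta}{6(p-\Delta/3)}\le0.17z .
\end{equation}

For $w=w_+$ we have $\Psi(1)=0$, so we compare each term with its starred value. Expanding $B$ and dropping nonnegative terms, we obtain
\[
B(1)-B_*(1)\ge0.356(\nu+x)+0.643y+0.159(\nu^2+x^2+y^2)+0.079xy .
\]
The last inequality of Lemma~\ref{lm:2} gives $V_1-V_1^*\le4n_*\nu+2\nu^2-2(2n_*^2-V_1^*)z$, whence
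\[
\omega q(V_1-V_1^*)\le0.228\nu+0.986\nu^2-0.022z .
\]
By Lemma~\ref{lm:3} and \eqref{eq:lin3}, $V_2\le AA'/3-\gamma_*(A'-A)^2$, where $\gamma_*\approx0.0649$ is the value for which equality holds at $w_+$. Hence
\[
\omega\Delta(V_2-V_2^*)\le0.481x+0.207y+0.495xy .
\]
We combine these three estimates and use $x^2+y^2\ge2xy$, then $x\le0.64$, $\nu\le0.135$ and \eqref{eq:xyz}:
\begin{align*}
\Psi(1)&\ge\nu(0.128-0.827\nu)+0.022z-0.125x+0.436y-0.098xy\\
&\ge0.016\nu+0.0007z+0.12y\ \ge\ 0 .
\end{align*}
Thus $\Psi(m)\ge0$. Equality requires $m=1$ and $\nu=z=0$. These conditions force $\beta=1$ on $(p,1)$, $(0,q)$ and $[q,p]$, respectively, so that $w=w_+$.
\end{proof}

\begin{remark}
The exponential law shows that the ratios 10/80/10, 27/46/27, 30/40/30 and 33/33/33 (exact thirds) guarantee at most $0.644$, $0.692$, $0.674$ and $0.650$, respectively. For a normal population the minimax ratio has efficiency $0.783$, against $0.810$ for the ratio designed for that population.
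\end{remark}

\begin{remark}
The root of \eqref{eq:q} is close to the Gaussian constant $0.19809$ of \cite{JP16}, but differs from it. Gaussian balance and log-concave minimax efficiency are two separate reasons for the same rule.
\end{remark}

\section{Minimax ratios for many groups}\label{S:many}

Lemma~\ref{lm:1} provides a candidate $\pi_k$ for every number of groups. We now show that it is the solution when $k$ is large. Let
\[
\lambda(u):=\big(u^{-2}+(1-u)^{-2}\big)^{1/3},\qquad J:=\int_0^{1/2}\lambda(u)\,du,\qquad\Lambda(u):=\int_0^u\frac{ds}{s^2\lambda(s)^2}.
\]
Numerical integration gives $2.444<J<2.446$ and $2.273<\Lambda(1/2)<2.275$.

\begin{theorem}\label{th:2}
There is $k_0$ such that, for every $k\ge k_0$, the partition $\pi_k$ is the only minimax partition into $k$ groups. Its guaranteed efficiency is $1-\ell_k$, and only exponential benchmarks attain it. As $k\to\infty$,
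\[
k^2\ell_k\to J^3/3\approx4.87,
\]
and the empirical distribution of the levels of $\pi_k$ converges weakly to the law with density $\lambda/(2J)$.
\end{theorem}

For comparison, $k$ groups of equal mass lose at least $1/k$, as the top group of an exponential benchmark shows. To prove Theorem~\ref{th:2} we need the limiting form of the inequality and a description of $\pi_k$. Throughout, $r=u/(1-u)$.

\begin{proposition}\label{pr:2}
For every $w\in\cW$ we have $\int_0^1w^2\lambda^{-2}du\le J\,G(w,w)$. Equality holds exactly for the multiples of $w_-$ and $w_+$.
\end{proposition}

\begin{proof}
Equality for $w_\pm$ follows from symmetry and $w_-^2+w_+^2=\lambda^3$. Assume that $w(1/2)=2$, and put $S(u)=\Lambda(u)-Ju$ and $H=2S/u-\Lambda'$. We differentiate $Sn^2$, using $un'=\alpha-n$, and obtain
\[
\int_0^{1/2}\big(Jn^2-w^2\lambda^{-2}\big)du+S(\tfrac12)n(\tfrac12)^2=\int_0^{1/2}(\alpha-n)(Hn-\Lambda'\alpha)\,du=:D(w).
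\]
Let $n_0=n(1/2)$, $m_0=m(1/2)$, and let $\check w$ be the reflection of $w$. Decomposing the variance at the median gives
\begin{equation}\label{eq:dec}
J\,G(w,w)-\int_0^1w^2\lambda^{-2}du=F(n_0,m_0)+D(w)+D(\check w),
\end{equation}
where $F(x,y)=\frac J2xy-c(x^2+y^2)$ and $c=\Lambda(1/2)-3J/4\in(0.438,0.442)$.

Put $R=un_+=\sum_{i\ge2}u^i/i$ and $\rho=ur-R=\sum_{i\ge2}(1-1/i)u^i$. Comparing coefficients we get $\rho\ge R$, $u\rho'\ge2\rho$ and $R\ge u^2/(2-4u/3)$. In particular $2\le ur/R\le2+2r/3$. We claim that on $(0,1/2]$
\begin{equation}\label{eq:H1}
0<H_1\le1.6,\qquad\text{where}\quad H_1:=Hn_+-\Lambda'r=\frac R{u^2}\Big[2S-u\Lambda'\Big(1+\frac{ur}R\Big)\Big].
\end{equation}
Since $\Lambda'=u^{-2/3}(1+r^2)^{-2/3}$, the function $u^{-1/3}\Lambda$ decreases. So on this interval
\begin{equation}\label{eq:Lam}
2.86\,u^{1/3}\le\Lambda\le3u^{1/3},\qquad\Lambda'\ge1 .
\end{equation}
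The bracket in \eqref{eq:H1} is thus at most $6u^{1/3}-7.8u\le2.03$, while $R/u^2\le0.773$. This is the upper bound. For the lower bound, concavity gives $u^{2/3}\le0.42+0.21r$ and $(1+r^2)^{2/3}\ge1+0.58r^2$ for $0\le r\le1$. Hence the bracket, divided by $u\Lambda'$, is at least
\[
(3.66-1.03r)(1+0.58r^2)-3-\tfrac23r\ge0.66-1.7r+1.52r^2>0 .
\]

Now let $\zeta(u)=u(n-n_+\beta)=\int_0^ur(s)(\beta(s)-\beta(u))\,ds$. This function is nonnegative and nondecreasing, and $\rho\beta-\zeta=u(\alpha-n)\ge0$. By \eqref{eq:H1}, $H/u\ge H_1/R\ge H_1/\rho$. As $\beta\ge1$ on $(0,1/2]$, the integrand of $D(w)$ satisfies
\[
\frac{\rho\beta-\zeta}{u}\Big(H_1\beta+\frac{H\zeta}u\Big)\ge\frac{H_1}{u\rho}\big(\rho^2\beta^2-\zeta^2\big)\ge\frac{H_1\rho}u\Big(1-\frac{\zeta_0^2}{\rho^2}\Big)_+,\qquad\zeta_0:=\zeta(1/2).
\]
For $w_+$ the integrand is $H_1\rho/u$. Put $n_1=n_+(1/2)=2\ln2-1$, so that $2\zeta_0=n_0-n_1\ge0$. Using $\rho/u\le\rho'/2$, we find that $D(w)\ge0$ and
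\begin{equation}\label{eq:D}
D(w)\ge D(w_+)-0.8\int_0^\infty\min(1,\zeta_0^2/\rho^2)\,d\rho=D(w_+)-0.8(n_0-n_1).
\end{equation}
Likewise $D(\check w)\ge0$.

By reflection we may assume that $n_0\le m_0\le1$. The form $F$ is concave in each variable, and $F(0.43,1)$ and $F(1,1)$ are positive. So \eqref{eq:dec} is positive if $n_0\ge0.43m_0$. Otherwise $m_0\in(n_0/0.43,1]$. The concave function $y\mapsto F(n_0,y)+D(w)$ is positive at the left end of this interval. Formula \eqref{eq:dec} for $w_+$ reads $F(n_1,1)+D(w_+)=0$, so at the right end \eqref{eq:D} gives
\[
F(n_0,1)+D(w)\ge(n_0-n_1)\big(J/2-c(n_0+n_1)-0.8\big)\ge0.05(n_0-n_1)\ge0 .
\]
Thus \eqref{eq:dec} is nonnegative. It vanishes only if $m_0=1$ and $n_0=n_1$, that is, if $w=w_+$.
\end{proof}

The next lemma is a quantitative form, for our problem, of the cube-root law of quantization theory \cite{GN98}. The symbols $\lesssim$, $\asymp$ and $O$ hide absolute constants.

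\begin{lemma}\label{lm:4}
For $k\ge3$ and $1\le j\le\lceil k/2\rceil$, the levels of $\pi_k$ satisfy
\[
t_j\asymp\frac{j^3}{k^3},\qquad\Delta_j\asymp\frac{j^2}{k^3},\qquad\int_{t_{j-1}}^{t_j}\lambda=\frac{2J}k\exp O\Big(\frac1j+\frac{\ln k}k\Big).
\]
\end{lemma}

\begin{proof}
Consider the planar curve $u\mapsto(\ln u,-\ln(1-u))$. By \eqref{eq:der}, minimality of $\pi_k$ implies that the point of the curve at $t_j$ has the same distance $e_j$ from the means of the curve over the two adjacent groups. This is Lloyd's condition \cite{GN98}. Note that $e_1^2=1+n_+(t_1)^2\in[1,2]$.

Let $2\le j\le\lceil k/2\rceil$, $y_\pm=\int_{t_{j-1}}^{t_j}w_\pm$ and $\cL_\pm=\cL(y_\pm/2)$. By symmetry $t_{j-1}+t_j\le1$, so $y_+\le y_-$. We have
\begin{equation}\label{eq:e}
4e_{j-1}^2=y_-^2(1+\cL_-)^2+y_+^2(1-\cL_+)^2,\qquad4e_j^2=y_-^2(1-\cL_-)^2+y_+^2(1+\cL_+)^2 .
\end{equation}
Thus $e_{j-1}^2-e_j^2=y_-^2\cL_--y_+^2\cL_+\ge0$. It follows that $y_-\le2e_1\le2\sqrt2$ and $e_{j-1}\asymp e_j\asymp y_-\asymp\Delta_j/t_j$. If $t_j\le1/3$, then $y_+\le y_-/2$, and so $e_j^2\lesssim e_{j-1}-e_j$. If $t_j>1/3$, then $e_j^2\lesssim e_j\Delta_j$. Summation gives
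\begin{equation}\label{eq:sum}
\sum_{j<i\le\lceil k/2\rceil}e_i^2\lesssim e_j\qquad(j\ge1).
\end{equation}
From \eqref{eq:e} and $\cL(x)=x/3+O(x^3)$,
\[
\ln\frac{e_j}{e_{j-1}}=\frac{y_+^3-y_-^3}{3(y_+^2+y_-^2)}+O(e_j^2),\qquad\text{while}\qquad\big(\ln\lambda^{1/2}\big)'=\frac{w_+^3-w_-^3}{3(w_+^2+w_-^2)} .
\]
Throughout the $j$-th group $y_\pm=\Delta_jw_\pm\exp O(e_j)$. So the numbers $\eta_j=e_j\lambda(t_j)^{-1/2}$ satisfy $\ln(\eta_j/\eta_{j-1})=O(e_j^2)$. By \eqref{eq:sum}, $\eta_j=\eta\exp O(e_j)$, where $\eta$ is the last of them. By \eqref{eq:e} also $2e_j=\Delta_j\lambda(t_j)^{3/2}\exp O(e_j)$. Therefore
\begin{equation}\label{eq:eta}
\int_{t_{j-1}}^{t_j}\lambda=2\eta\exp O(e_j).
\end{equation}
This holds for $j=1$ as well, since $e_1\asymp1$ and $\eta_1\asymp t_1^{1/3}$.

Summing \eqref{eq:eta} over all groups, with the help of symmetry, we get $\eta\asymp1/k$. Partial sums then give $t_j^{1/3}\asymp j/k$. Hence $\Delta_j\asymp j^2/k^3$ and $e_j\asymp1/j$. Summing once more gives $2J=2\eta(k+O(\ln k))$, which completes the proof.
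\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Write $W_k=W_{\pi_k}$, and let $\psi_t$ be equal to $w_+$ on $(0,t)$ and to zero elsewhere.

\smallskip\noindent{\it Step 1: the limit.}
The statement about the levels follows from Lemma~\ref{lm:4}. That lemma also gives, for $j\le\lceil k/2\rceil$,
\begin{equation}\label{eq:cell}
G_{t_{j-1},t_j}(w_-,w_-)\asymp k^{-3}.
\end{equation}
For functions bounded by $\max(w_-,w_+)$, the groups which meet $(0,\varepsilon)$ or $(1-\varepsilon,1)$ thus contribute $O(\varepsilon^{1/3}k^{-2}+k^{-3})$ to $W_k$. On each other group the kernel has mass $\Delta_j^3/12$, and $k\Delta_j\lambda(t_j)\to2J$ uniformly. Consequently $k^2\ell_k\to J^3/3$, and
\[
K_k(v,w):=G(v,w)-\frac{W_k(v,w)}{\ell_k}\ \longrightarrow\ K(v,w):=G(v,w)-\frac1J\int_0^1vw\lambda^{-2}du .
\]
The convergence is uniform over the pairs $(\psi_s,\psi_t)$. It also holds along locally uniformly convergent sequences in $\cW$ with $w(1/2)=2$.

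By Lemma~\ref{lm:1}, it remains to show that for large $k$ we have $K_k(w,w)>0$ for every $w\in\cW$ other than the multiples of $w_\pm$. Suppose that for infinitely many $k$ there is a counterexample $w=w^{(k)}$, scaled so that $w(1/2)=2$. By \eqref{eq:W} these functions are locally equi-Lipschitz, so a subsequence converges locally uniformly to an element of $\cW$. By Proposition~\ref{pr:2} the limit is $w_-$ or $w_+$. After reflection, we may assume that $\beta\to1$ locally uniformly. Below, $\delta$ is a small absolute constant and $k$ is large.

\smallskip\noindent{\it Step 2: the lower tail.}
Let $\delta_k$ be the largest level not exceeding $\delta$, so that $\delta_k\to\delta$ and $b:=\beta(\delta_k)\to1$. Put $\hat w=\min(\beta,b)w_+$, $h=w-\hat w$ and $z=\int uh(u)\,du$. The function $h$ is nonnegative and vanishes outside $(0,\delta_k)$. On that interval $uh(u)=\alpha(u)-br$ has derivative at least $-4b$, and it vanishes at $\delta_k$. Hence $z\ge(uh(u))^2/(8b)$ for every $u$, that is, $h\le\sqrt{8bz}\,w_-$.

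There are $O(k\delta^{1/3})$ groups in $(0,\delta_k)$, so \eqref{eq:cell} gives $W_k(h,h)\lesssim z\delta^{1/3}k^{-2}$. For $u$ in the $j$-th of them, the kernel integrated against $w_+\le2$ is at most
\[
(u-t_{j-1})\Delta_j\le u\Delta_j^2/t_j\lesssim u\delta^{1/3}k^{-2}.
\]
So $W_k(h,\hat w)\lesssim z\delta^{1/3}k^{-2}$ as well. On the other hand, $G(w,w)-G(\hat w,\hat w)\ge2z\int_{\delta_k}^1\beta\ge z$. For small $\delta$ we conclude that
\begin{equation}\label{eq:low}
K_k(w,w)\ge K_k(\hat w,\hat w)+z/2 .
\end{equation}

\smallskip\noindent{\it Step 3: the upper tail.}
We claim that
\begin{equation}\label{eq:up}
K_k(\psi_s,\psi_t)>0\qquad\text{for}\quad1-\delta\le s\le t\le1,\quad s<1 .
\end{equation}
Let $\varepsilon=1-s$. We have $K_k(w_+,w_+)=0$ and $G(w_+-\psi_s,w_+)=\varepsilon\ln(e/\varepsilon)$. As the kernels of $G$ and $W_k$ are nonnegative,
\[
K_k(\psi_s,\psi_t)\ge W_k(w_+-\psi_s,w_+)/\ell_k-2\varepsilon\ln(e/\varepsilon).
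\]
If $\varepsilon\ge t_1$, the first term is at least a constant times $\varepsilon^{1/3}$, by \eqref{eq:cell} and symmetry. This suffices for small $\delta$. If $\varepsilon<t_1$, the first term equals $\varepsilon\ln(et_1/\varepsilon)/\ell_k$. This suffices for large $k$, because $\ln(e/\varepsilon)\le\ln(e/t_1)\ln(et_1/\varepsilon)$ and $\ell_k\ln(e/t_1)\to0$.

\smallskip\noindent{\it Step 4: the centre.}
We first check that $K(\psi_s,w_+)>0$ for $0<s<1$. On $(0,1/2]$ we have $w_+^2\lambda^{-2}\le2u$. So for $s\le1/2$,
\[
K(\psi_s,w_+)=\int_0^s\big(-\ln(1-u)-w_+^2\lambda^{-2}/J\big)du>0 .
\]
For $s=1-\varepsilon\ge1/2$, by \eqref{eq:Lam},
\[
K(\psi_s,w_+)=\Lambda(\varepsilon)/J-\varepsilon\ln(e/\varepsilon)\ge(1.16-1.07)\,\varepsilon^{1/3}>0 .
\]

Now write $\hat w=\int\psi_t\,\sigma(dt)$, where $\sigma$ is the measure on $[\delta_k,1]$ with $\sigma((u,1])=\min(\beta(u),b)$. As $k\to\infty$, it converges weakly to the unit mass at $1$. Let $\sigma'$ and $\sigma''$ be its restrictions to $[\delta_k,1-\delta)$ and $[1-\delta,1]$. Then
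\[
K_k(\hat w,\hat w)=\iint K_k(\psi_s,\psi_t)\,\sigma''(ds)\,\sigma''(dt)+\int\Big[\int K_k(\psi_s,\psi_t)\,(\sigma'+2\sigma'')(dt)\Big]\sigma'(ds).
\]
The bracket tends to $2K(\psi_s,w_+)$ uniformly for $s\in[\delta/2,1-\delta]$, so it is positive there for large $k$. With \eqref{eq:up}, this shows that $K_k(\hat w,\hat w)\ge0$, with equality only if $\sigma$ is concentrated at $1$.

Since $K_k(w,w)\le0$, inequality \eqref{eq:low} forces $z=0$ and $K_k(\hat w,\hat w)=0$. Thus $w$ is a multiple of $w_+$, a contradiction.
\end{proof}

\begin{remark}
The proof gives no value of $k_0$. We conjecture that $\cE(\pi_k)=1-\ell_k$ for every $k\ge2$, but we have proved this only for $k=3$ and $k\ge k_0$.
\end{remark}

\section{Leaving the log-concave class}\label{S:beyond}

The proof of Theorem~\ref{th:2} uses only \eqref{eq:W}. It therefore applies to all benchmarks whose distribution function and survival function are both log-concave. This is the bi-log-concave class of \cite{DKW17}, which contains multimodal laws. Our proof of Theorem~\ref{th:1} uses log-concavity itself, in Lemma~\ref{lm:3} and in \eqref{eq:lin2}.

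Some restriction on the tails is necessary, even for elliptical populations. Let $Y$ have the Student distribution, and let its degrees of freedom decrease to $2$. For any fixed partition the group means stay bounded while the variance tends to infinity, so the efficiency tends to $0$. Over all populations with finite variance, no ratio guarantees anything.

\end{document}
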